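# Minimum-weight arborescences with exponential weights are one-ended on Z^d for every d ≥ 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Replace every edge of an infinite graph by two opposite arcs with independent random weights. For a finite vertex set Λ, consider the minimum-weight arc set through which every vertex of Λ reaches the outside of Λ. Its limit as Λ grows, if there is one, is the wired minimal spanning arborescence. For exponential weights on nonamenable unimodular graphs, Ray and Sen proved that all trees of the limit are one-ended, assuming that a certain contraction walk is transient.

We prove that, for exponential weights, the limit exists and all its trees are one-ended on every unimodular transitive graph that is not two-ended. This includes Z^d for every d ≥ 2.

We also show that, for exponential weights, the contraction walk is transient on every locally finite graph on which simple random walk is transient. On nonamenable unimodular transitive graphs, we prove transience, convergence and one-endedness for every atomless weight distribution.

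**Keywords:** Arborescence, Root-set function, Minimal spanning arborescence, One-ended tree, Effective resistance

## 1 Introduction

Let $G=(V,E)$ be a connected, locally finite graph, and let $A$ contain two opposite arcs for each edge. For a finite set $\Lambda\subsetneq V$, a *cobranching on* $\Lambda$ consists of one outgoing arc at each vertex of $\Lambda$ and has no directed cycle. Its *root set* is $V\setminus\Lambda$. When the roots are identified, it becomes an arborescence directed toward the root. Given $w\in\mathbf R_+^A$, let $f(\Lambda)$ be the minimum weight of a cobranching on $\Lambda$, and let $B(\Lambda)$ be a minimizer.

Takazawa [16] viewed this minimum as a function of the root set. He used its M♮-convexity to reduce the shortest bibranching problem to valuated matroid intersection. In that reduction, the rest of the network acts on a cobranching only through its roots. We ask what remains of this action when the roots are far away. Let $G$ be infinite, and let the arc weights be independent with a common atomless distribution on $\mathbf R_+$. There are two basic questions.

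**Convergence.** We say that *the wired limit exists* if, for each vertex $v$, the arc leaving $v$ in $B(\Lambda)$ is the same for all $\Lambda$ containing some finite set. The limit $F$ is the *wired minimal spanning arborescence*. It is a forest of infinite trees.

**One-endedness.** The *past* of $v$ is the set of vertices that reach $v$ in $F$. All trees of $F$ are one-ended exactly when all pasts are finite, so that every arc serves only finitely many vertices.

For undirected minimum spanning trees, convergence follows from monotonicity. One-endedness was derived from the absence of critical percolation by Alexander [2] and by Lyons, Peres and Schramm [13]. For uniform spanning forests, see [5].

Ray and Sen [15] began the study of the directed problem. They run the contraction algorithm of Chu–Liu [7] and Edmonds [8] along a growing path. We call this process the *contraction walk*. They call it the CLEB walk or, for exponential weights, the loop contracting random walk. They proved its transience for exponential weights on certain transient trees. Assuming transience, they proved one-endedness for exponential weights on invariantly nonamenable unimodular random graphs. These results do not cover $\mathbf Z^d$. The local limit on complete graphs is studied by Bagchi and Ray [3].

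Our main result is the following.

**Theorem 1.** *Let $G$ be an infinite unimodular transitive graph that is not two-ended, and let the weights be exponential. Almost surely the wired limit exists and each of its trees is one-ended.*

Every Cayley graph is unimodular, so this covers $\mathbf Z^d$ for all $d\ge2$. The conclusion fails on $\mathbf Z$. The proof uses two further theorems.

**Theorem 2.** *Let $G$ be a connected, locally finite graph on which simple random walk is transient, and let the weights be exponential. Almost surely every vertex takes part in only finitely many contractions. In particular, the contraction walk is transient from every vertex.*

**Theorem 3.** *Let $G$ be an infinite unimodular transitive graph that is not two-ended, and let the weights have any atomless distribution.*

1. *If almost surely every vertex takes part in only finitely many contractions, then almost surely the wired limit exists and each of its trees is one-ended.*
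2. *If $G$ is nonamenable, the hypothesis of part 1 holds.*

Thus, for transitive graphs, the one-endedness theorem of [15] needs neither the transience assumption nor exponential weights.

The main obstacle to Theorem 1 is a single bi-infinite path of positive density. Two such paths can be excluded by a familiar surgery that merges them (see the discussion in [11]), but one cannot. When each vertex is contracted finitely often, we compare two independent samples. We show that the path would order distant vertices almost deterministically, which is impossible. Otherwise we use an exact symmetry of exponential weights: each contracted cycle can be reversed without changing the law.

Several ingredients are borrowed. The laminar dual solution is classical [8, 10], and its root-free form is the hierarchy of cycles of Freidlin and Wentzell [9]. Our use of mass transport follows [4], and Lemma 13 is a counting argument in the style of Burton and Keane [6]. The cancellation in Proposition 10 is analogous to the forward–backward decomposition of Lyons and Zheng [14]. Proposition 15 compares two bounds on fluctuations, in the spirit of Aizenman and Wehr [1].

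Section 2 describes $f$ and $B(\Lambda)$ explicitly. Sections 3, 4 and 5 prove Theorems 3, 2 and 1, respectively. Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Graphs and random weights

Graphs may have parallel edges but no loops. For $U\subseteq V$, let $\delta^+U$ be the set of arcs leaving $U$, and put $n(U)=|\delta^+U|$. The graph $G/U$ is obtained by shrinking $U$ to one vertex. Exponential weights have rate 1 unless stated otherwise. Almost surely the weights are linearly independent over $\mathbf Q$, and we assume this throughout. Then $B(\Lambda)$ is unique.

Let $G$ be infinite and transitive, with a fixed vertex $o$. It is *amenable* if $\inf n(U)/|U|=0$ over finite nonempty $U$. We use the following standard facts [4, 12].

- *Ergodicity and mixing.* An automorphism-invariant event has probability 0 or 1. Translates of fixed events become asymptotically independent as they move apart.
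- *Mass transport.* If $G$ is unimodular and vertices send mass to each other by an equivariant rule, then the expected masses sent and received by $o$ are equal. In particular, given an equivariant partition into finite sets, an equivariant nonnegative function at $o$ has the same mean as its average over the part containing $o$.

We write $R(u,v)$ for effective resistance. Simple random walk is transient exactly when $R(v,\infty)<\infty$.

### 2.2 Blocks and the root-set function

We run the contraction algorithm without a root. Let $\mathcal P_0$ be the partition of $V$ into singletons. The members of the partitions $\mathcal P_0,\mathcal P_1,\dots$ are called *blocks*. When a block $U\ne V$ first appears, it receives the *price*

$$y(U)=\min_{a\in\delta^+U}\Bigl(w(a)-\sum_{\text{blocks }U'\subsetneq U,\ a\in\delta^+U'}y(U')\Bigr).$$

The expression in parentheses is the *reduced weight* of $a$, and the minimizing arc is the *exit* $e(U)$. To obtain $\mathcal P_{i+1}$, let each part of $\mathcal P_i$ point to the part containing the head of its exit, and merge the parts on each directed cycle. The merged parts are the *children* of the new block, which is their *parent*.

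Blocks are finite and connected, and they form a laminar family. By linear independence, exits are unique and prices are positive. The arc $e(U)$ leaves exactly those blocks $U'\subseteq U$ that contain its tail. Hence distinct blocks have distinct exits, and

$$\sum_{U:\ a\in\delta^+U}y(U)\le w(a)\qquad(a\in A),\quad\text{with equality for exits.}\tag{1}$$

The *class* $K(v)$ is the union of the blocks containing $v$. The classes partition $V$, and the finite classes are the blocks without a parent. A vertex takes part in finitely many contractions exactly when its class is finite.

A *chain* is a sequence of pairwise disjoint blocks in which the exit of each member enters the next. It may be infinite in either direction. A finite chain is *closed* if its last exit enters its first member.

**Lemma 4.**

1. *Let $U,U'$ be consecutive in a chain. If $U$ has a parent $W$, then $U'$ has a parent contained in $W$.*
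2. *All members of a forward-infinite chain are classes. The members of a closed chain are the children of one block.*
3. *Whether a finite set $U$ is a block depends only on the arcs with tail in $U$ and their weights. If it is, the same holds for the blocks contained in $U$ and their prices and exits.*
4. *Let $W$ be a block containing $v$. Start at any maximal block of $W\setminus\{v\}$ and follow exits through such blocks. This gives a finite chain whose last exit enters $v$.*

*Proof.* (1) The block $W$ contains the head of $e(U)$, so it meets $U'$. It also contains $U$, which is disjoint from $U'$. Laminarity gives $U'\subsetneq W$.

(2) By part 1, a parent of one member contains all later members. This is impossible in a forward-infinite chain. In a closed chain some member has a parent, since otherwise all members would eventually belong to the same $\mathcal P_i$ and be merged. By part 1 they all have the same parent, and they form its cycle of children.

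(3) Use part 2 and induction on $|U|$.

(4) These exits stay in $W$. By part 2 and maximality, they cannot form a closed chain. ∎

For a block $U$ and $a\in\delta^+U$, define $B(U,a)$ recursively. If $U$ is a singleton, put $B(U,a)=\{a\}$. Otherwise, take $B(C,a)$ for the child $C$ containing the tail of $a$, together with $B(C',e(C'))$ for every other child $C'$. By induction, every vertex of $U$ reaches the head of $a$ in $B(U,a)$, and every block contained in $U$ is left exactly once.

**Proposition 5.** *The cobranching $B(\Lambda)$ is the union of $B(U,e(U))$ over the maximal blocks $U\subseteq\Lambda$, and*

$$f(\Lambda)=\sum_{\text{blocks }U\subseteq\Lambda}y(U).\tag{2}$$

*Proof.* Every cobranching on $\Lambda$ leaves every block contained in $\Lambda$. By (1), the right side of (2) is a lower bound. The stated union is a cobranching, since by Lemma 4(2) the maximal blocks contain no closed chain. Its arcs are exits of blocks contained in $\Lambda$, and it leaves each such block once. So it attains the bound. ∎

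In particular, the arc at $v$ in $B(\Lambda)$ is the arc at $v$ in $B(U)$, where $U$ is the largest block with $v\in U\subseteq\Lambda$.

On an infinite graph, the *contraction walk* from $x$ maintains a finite chain, initially $(\{x\})$. At each step it examines the head $z$ of the last exit. If $z$ is new, it appends $\{z\}$. Otherwise it merges the resulting closed subchain into one block.

Let $x=x_0,x_1,\dots$ be the vertices in order of discovery. Put $S_j=\{x_0,\dots,x_{j-1}\}$ and $S(x)=\bigcup_jS_j$. By Lemma 4(3), the walk finds $x_0,\dots,x_j$ using only weights of arcs with tail in $S_j$.

The walk can leave a finite class only after discovering all of it, and it does so by the exit of the class. Hence, if $K(x)$ begins a forward-infinite chain, the walk discovers the members of that chain in order and never returns to an earlier one. This is transience in the sense of [15].

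## 3 Chains in unimodular graphs

In this section $G$ is infinite, unimodular and transitive, and the weight distribution is atomless.

### 3.1 Two surgeries

**Lemma 6.** *Almost surely, distinct bi-infinite chains have no common member, and no backward-infinite chain of finite classes has its last exit entering an infinite class.*

*Proof.* Let $\mathcal N$ be the family of last members of backward-infinite chains of finite classes. Represent each $K\in\mathcal N$ by the tail of $e(K)$. The class entered by $e(K)$ either belongs to $\mathcal N$ or is infinite. In the first case, send unit mass from the representative of $K$ to the representative of that class. In the second, send it to the head of $e(K)$.

Only representatives send mass. Each sends one unit and receives at least one. By mass transport, each receives exactly one unit and no other vertex receives any. ∎

We use the following *surgery principle*. Let $Z$ be a fixed finite set, and prescribe an outgoing arc at each of its vertices. With positive probability these arcs are the exits of the singletons of $Z$. This event is independent of the weights with tail outside $Z$. By Lemma 4(3), it is therefore independent of the blocks avoiding $Z$ and their exits. When $Z$ and the prescription are random, we fix one of their countably many values that has positive probability.

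**Lemma 7.** *Almost surely there is at most one bi-infinite chain and at most one infinite class. If an infinite class exists with positive probability, then $G$ is amenable.*

*Proof.* Suppose there are two bi-infinite chains. They are disjoint by Lemma 6. Take a finite connected set meeting both, and enlarge it to $Z$ by adding all their members that it meets. Outside $Z$ there are then three mutually disjoint chains. Two are backward-infinite and lead into $Z$. The third is forward-infinite, and its first member is entered by an arc $b$ from $Z$.

Prescribe $b$ and a spanning tree of $Z$ directed toward the tail of $b$. With positive probability we obtain two distinct bi-infinite chains that merge. This contradicts Lemma 6.

Next suppose that $K,K'$ are distinct infinite classes. Take a shortest path from $K$ to $K'$. Let $v$ be its first vertex, and let $Z$ consist of all its vertices except the last. By Lemma 4(4), the maximal blocks of $K\setminus\{v\}$ form an infinite, locally finite tree directed toward $v$. König's lemma gives a backward-infinite chain in $K\setminus\{v\}$ leading into $v$. Both this chain and the blocks of $K'$ avoid $Z$.

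Prescribe the arcs of the path. The set $K'$ remains a class, being the union of an infinite increasing sequence of blocks. The chain now continues through $Z$ into $K'$. Its last member has no parent, since a parent would meet $K'$ and hence lie in $K'$. By Lemma 4(1), all its members are classes. This again contradicts Lemma 6.

Finally, suppose there is a unique infinite class $K$. By ergodicity this holds almost surely. Let $\nu(x)$ be the vertex of $K$ nearest to $x$, with ties broken by the prices of singletons. The fibres of $\nu$ are finite by mass transport. The sets $\nu^{-1}(U)$, for $U\in\mathcal P_i$ with $U\subset K$, form an equivariant partition into finite sets. Any two vertices lie in the same part for large $i$. If $Q_i$ is the part containing $o$, then

$$\mathbf E\bigl[n(Q_i)/|Q_i|\bigr]=\mathbf E\,\bigl|\delta^+\{o\}\cap\delta^+Q_i\bigr|\longrightarrow0 .$$

So $G$ is amenable. ∎

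### 3.2 Excluding a single bi-infinite chain

**Proposition 8.** *If $G$ is not two-ended, then almost surely there is no bi-infinite chain.*

*Proof.* Otherwise, by Lemma 7 and ergodicity, there is almost surely exactly one. Let $\Gamma$ be the union of its members, and put $p=\mathbf P(o\in\Gamma)>0$. For $z\in\Gamma$, let $\Gamma^-(z)$ and $\Gamma^+(z)$ be the unions of the members strictly before and strictly after $K(z)$. Call the heads of the exits of the members *entries*. Let $\Gamma'$ be the corresponding set for an independent sample of the weights.

*Step 1: almost surely, $\Gamma^-(z)\cap\Gamma'^+(z')$ is finite for all $z\in\Gamma$ and $z'\in\Gamma'$.*

Let $\psi_z=\mathbf P(z\in\Gamma\mid S(z))$, regarded as a function of $S(z)$. Almost surely $z\in\Gamma$ implies $\psi_z>0$. For a deterministic set $S$, define

$$\varphi(z,S)=\mathbf P\bigl(S(z)\cap S=\emptyset,\ \psi_z>0\bigr).$$

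This event depends only on weights with tail outside $S$. The function $\varphi$ is automorphism-invariant, and $\varphi(z,S^i)\downarrow\varphi(z,S)$ whenever $S^i\uparrow S$.

Run the contraction walk from $o$. For $j\ge1$, let $\mathcal E_j$ be the event that $o$ and $x_j$ are both entries. We first show that

$$\limsup_{j\to\infty}\mathbf P(\mathcal E_j)>0.\tag{3}$$

List $\Gamma$ member by member. Within a member, put the entry first and order the other vertices by their singleton prices. The successor map $\sigma$ is an equivariant bijection of $\Gamma$. By mass transport, given $o\in\Gamma$, the indicators of the events "$\sigma^j(o)$ is an entry" form a stationary sequence with positive mean. The event $\mathcal E_j$ says that indicators $0$ and $j$ both equal 1. If $\mathbf P(\mathcal E_j)\to0$, the averages of the indicators would have second moment tending to 0. This is impossible, so (3) holds.

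Given $x_0,\dots,x_j$, the weights with tail outside $S_j$ have their original joint law. On $\mathcal E_j$ we have $S(x_j)\cap S_j=\emptyset$ and $\psi_{x_j}>0$. Hence, for every $\varepsilon>0$,

$$\mathbf P\bigl(\mathcal E_j,\ \varphi(x_j,S_j)\le\varepsilon\bigr)\le\varepsilon.\tag{4}$$

Suppose that almost surely $\varphi(z,\Gamma^-(z))=0$ for every entry $z$. Send unit mass from $o$ to $x_j$ when $\mathcal E_j$ occurs and $\varphi(x_j,S_j)>\varepsilon$, and apply the same rule at every vertex. A vertex $z$ receives at most one unit. If it does, then it is an entry and $\varphi(z,\{\sigma^{-1}z,\dots,\sigma^{-j}z\})>\varepsilon$. The probability of this tends to 0 as $j\to\infty$. By mass transport and (4), $\mathbf P(\mathcal E_j)\to0$, contradicting (3).

Thus, with positive probability, $o\in\Gamma$ and $\varphi(o,\Gamma^-(o))>0$. For deterministic $S$, the inequality $\varphi(o,S)>0$ implies

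$$\mathbf P\bigl(o\in\Gamma,\ S(o)\cap S=\emptyset\bigr)=\mathbf E\bigl[\psi_o;\ S(o)\cap S=\emptyset\bigr]>0 .$$

Apply this to the second sample with $S=\Gamma^-(o)$. With positive probability, $o\in\Gamma\cap\Gamma'$ and $\Gamma^-(o)\cap\Gamma'^+(o)=\emptyset$. Changing the base points changes these sets by finitely many vertices. The assertion of Step 1 is an invariant event of the pair of samples, so it has probability 1.

*Step 2: $G$ is one-ended.* By mixing and the second moment method, $\Gamma$ almost surely meets any fixed infinite set in infinitely many vertices. For any finite $Z$, all but finitely many vertices of $\Gamma$ lie in two connected sets avoiding $Z$. So $G$ has at most two ends, and hence one.

*Step 3: a contradiction.* Put $\beta(x,z)=\mathbf P(x\in\Gamma,\ z\in\Gamma^+(x))$. As $\operatorname{dist}(x,z)\to\infty$, Step 1 and mixing give

$$\beta(x,z)\beta(z,x)=\mathbf P\bigl(x\in\Gamma\cap\Gamma',\ z\in\Gamma^-(x)\cap\Gamma'^+(x)\bigr)\to0,\qquad \beta(x,z)+\beta(z,x)\to p^2 .$$

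So one of the two numbers is close to $p^2$ and the other is close to 0. Say that $z$ is *ahead of* $x$ if $\beta(x,z)>p^2/2$. Of two sufficiently distant vertices, exactly one is ahead of the other.

Choose $r$ such that $\mathbf P(z,u\in\Gamma)\ge p^2/2$ whenever $\operatorname{dist}(z,u)\ge r$. Let $r\le\operatorname{dist}(z,u)\le r+2$, and let $z$ move away from $o$. By mixing, eventually $\mathbf P(o,z,u\in\Gamma)\ge p^3/4$. On the other hand,

$$\mathbf P(o,z,u\in\Gamma)\le\beta(z,o)+\beta(o,u)+\mathbf P\bigl(K(o)\text{ lies weakly between }K(u)\text{ and }K(z)\text{ in the chain}\bigr).$$

The last term tends to 0. Indeed, the part of the chain between $u$ and $z$ is finite, and there are finitely many such pairs $(z,u)$ up to automorphism. If $z$ is ahead of $o$ and $u$ is not, the other two terms also tend to 0. Hence, far from $o$, the vertices $z$ and $u$ are both ahead of $o$ or both not.

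Two adjacent vertices have a common $u$ at such a distance. Since $G$ is one-ended, either all distant vertices are ahead of $o$ or none is. By transitivity, the same alternative holds at every base vertex. This contradicts the fact that exactly one of two distant vertices is ahead of the other. ∎

*Proof of Theorem 3.* If all classes are finite, Proposition 5 shows that the wired limit exists and is the union of $B(K)$ over the classes $K$. An infinite past would contain a backward-infinite path, by König's lemma. Extended forward, this path would pass through a bi-infinite chain of classes, contrary to Proposition 8. Part 2 follows from Lemma 7. ∎

## 4 Exponential weights

In this section $G$ is connected and locally finite, and it may be finite.

### 4.1 Reversal of cycles and a resistance bound

A *hierarchy* $\mathcal H$ on a finite set $U$ is a laminar family of subsets of $U$ that contains $U$ and all its singletons, together with an arc $e(C)\in\delta^+C$ for each member $C\neq U$. For each nonsingleton member, the arcs of its children must form one directed cycle through those children.

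**Lemma 9.** *Let each $w(a)$ be exponential with rate $c(a)>0$, independently. The event that $U$ is a block with hierarchy $\mathcal H$ has, jointly with the prices of the members $C\ne U$, the density*

$$\prod_{C\in\mathcal H,\ C\ne U}c(e(C))\exp\bigl(-c(\delta^+C)\,y(C)\bigr),\qquad y(C)>0.\tag{5}$$

*Given these data, the reduced weights on $\delta^+U$ and the weights with tail outside $U$ are independent exponentials with their original rates.*

*Proof.* Let $\pi(a)$ be the sum of $y(C)$ over the members $C\ne U$ that $a$ leaves. By induction and Lemma 4(2), the specified data occur exactly when $w(a)=\pi(a)$ for the arcs $e(C)$ and $w(a)>\pi(a)$ for the other arcs with tail in $U$. The map $(y(C))\mapsto(w(e(C)))$ is triangular with unit diagonal. Also $\sum_a c(a)\pi(a)=\sum_C c(\delta^+C)y(C)$. This gives (5). The last statement is the memoryless property. ∎

With unit rates we obtain three consequences.

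- **(M)** Given that $U\ne V$ is a block, and given the data inside it, the blocks not strictly inside $U$, with their prices and exits, are distributed as those of $G/U$. Indeed, by Lemma 4(2) and induction, they are the blocks of $G/U$ for the reduced weights.
- **(I)** Under the same conditioning, $e(U)$ is uniform on $\delta^+U$. The price $y(U)$ is exponential with rate $n(U)$ and is independent of all blocks, exits and other prices.
- **(R)** To *reverse* a cycle of children $C_1,\dots,C_m$, make the opposite arc of $e(C_i)$ the exit of $C_{i+1}$, cyclically. Reversing any set of cycles leaves (5) unchanged.

Define the following sums over blocks:

$$h(v,u)=\sum_{v\in U,\ u\notin U}y(U),\qquad h_\Lambda(v)=\sum_{v\in U\subseteq\Lambda}y(U).$$

By (2), $h_\Lambda(v)=f(\Lambda)-f(\Lambda\setminus\{v\})$ is the amount saved by making $v$ a root. For infinite $G$, put $h(v)=\sup_\Lambda h_\Lambda(v)$.

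**Proposition 10.** *For $u\neq v$ we have $\mathbf E\,h(v,u)^2\le4R(v,u)$. If $G$ is infinite, then also $\mathbf E\,h(v)^2\le4R(v,\infty)$.*

*Proof.* First let $G$ be finite. Let $\theta$ be the unit current from $v$ to $u$, viewed as an antisymmetric function on $A$. Then $\sum_a\theta(a)^2=2R(v,u)$. Summing over blocks $U\ne V$, put

$$J=\sum_U\theta(e(U)),\qquad \Phi=\sum_U y(U)\,\theta(\delta^+U)=h(v,u)-h(u,v).$$

For small $|\lambda|$, the density (5) on $V$ with rates $1+\lambda\theta$ has total mass 1. Comparing it with unit rates gives

$$\mathbf E\Bigl[\exp(-\lambda\Phi)\prod_U\bigl(1+\lambda\theta(e(U))\bigr)\Bigr]=1 .$$

The coefficients of $\lambda$ and $\lambda^2$ yield

$$\mathbf E(J-\Phi)=0,\qquad \mathbf E(J-\Phi)^2=\mathbf E\sum_U\theta(e(U))^2\le2R(v,u).$$

Reversing all cycles sends $(J,\Phi)$ to $(-J,\Phi)$. By (R), $\mathbf EJ=\mathbf E[J\Phi]=0$. Therefore

$$\mathbf E\Phi=0,\qquad\mathbf E\Phi^2\le2R(v,u).\tag{6}$$

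Fix $C$ with $v\in C$ and $u\notin C$. Condition on $C$ being a block and on the data inside it. Let $s_C$ be the total price of the blocks $U$ with $v\in U\subsetneq C$. By (M), $\Phi-s_C$ is distributed as the corresponding variable for $G/C$, so it has mean zero by (6). By (I), $\Phi-y(C)$ is independent of $y(C)$. Thus, conditionally,

$$\mathbf E[y(C)\Phi]=\frac{s_C}{n(C)}+\frac1{n(C)^2}=\tfrac12\,\mathbf E\bigl[(s_C+y(C))^2-s_C^2\bigr].$$

Summing over $C$ gives $\mathbf E[h(v,u)\Phi]=\frac12\mathbf E\,h(v,u)^2$. By symmetry, $-\mathbf E[h(u,v)\Phi]=\frac12\mathbf E\,h(u,v)^2$. Adding these identities gives

$$\mathbf E\,h(v,u)^2+\mathbf E\,h(u,v)^2=2\,\mathbf E\Phi^2\le4R(v,u).$$

For infinite $G$, shrink $V\setminus\Lambda$ to a vertex. This does not change the blocks inside $\Lambda$ and does not increase resistances. Apply the finite result, with target $u$ or the new vertex, and let $\Lambda\uparrow V$. ∎

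### 4.2 Finite savings force finite classes

Let $G$ be infinite, and let $q(L)$ be the probability that $L$ is a block. Let $X,Y$ be disjoint sets with $V\setminus(X\cup Y)$ finite. A *link* from $X$ to $Y$ is a sequence $(a_0,L_1,a_1,\dots,L_m,a_m)$ with $m\ge0$. Here the $L_i$ are disjoint sets avoiding $X\cup Y$, and $a_i$ is an arc from $L_i$ to $L_{i+1}$, where $L_0=X$ and $L_{m+1}=Y$. The link is *open* if $L_i$ is a block with exit $a_i$ for $1\le i\le m$.

Let $\kappa(X,Y)$ be the expected number of open links. By Lemma 4(3) and (I), a link is open with probability $\prod_{i=1}^m q(L_i)/n(L_i)$. This is unchanged when the link is reversed, so

$$\kappa(X,Y)=\kappa(Y,X).\tag{7}$$

By Lemma 4(1), the members of an open link are maximal blocks of $V\setminus(X\cup Y)$. Hence each arc starts at most one open link.

Let $C\subseteq\Lambda$ be a block. By Lemma 4(1) and (2), $C$ has no parent inside $\Lambda$ exactly when $e(C)$ starts an open link from $C$ to $V\setminus\Lambda$. Thus

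$$\mathbf P(C\text{ has no parent inside }\Lambda\mid C\text{ is a block})=\kappa(C,V\setminus\Lambda)/n(C).\tag{8}$$

This remains true if we also condition on the prices of the blocks contained in $C$. As $\Lambda\uparrow V$, the number $\kappa(C,V\setminus\Lambda)$ decreases to a limit $\kappa(C)$, and

$$\mathbf P(C\text{ is a class})=q(C)\,\kappa(C)/n(C).\tag{9}$$

Fix $v$, and define $s_C$ as in the previous proof. For $0\le t<h(v)$, let $C_t$ be the block $C\ni v$ with $s_C\le t<s_C+y(C)$.

**Lemma 11.** *For $s>0$ we have $\mathbf P(h(v)\le s)\le s\,\kappa(\{v\})$.*

*Proof.* Fix a finite $\Lambda\ni v$ and put $Y=V\setminus\Lambda$. By (I), (8) and (7), the density of $h_\Lambda(v)$ at $t$ is

$$\sum_{C\subseteq\Lambda}\mathbf P(C_t=C)\,\kappa(C,Y)=\sum_{C\subseteq\Lambda}\mathbf P(C_t=C)\,\kappa(Y,C).$$

The event $C_t=C$ depends only on weights with tail in $C$. So the right side is the expected number of open links from $Y$ to $C_t$, counted when $C_t$ exists and lies in $\Lambda$. By Lemma 4(4), each such link extends to an open link from $Y$ to $\{v\}$ with the same first arc. The density is therefore at most $\kappa(Y,\{v\})=\kappa(\{v\},Y)$. Since $h_\Lambda(v)\le h(v)$, the claim follows as $\Lambda\uparrow V$. ∎

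**Proposition 12.** $\mathbf P(h(v)<\infty)\le\mathbf P(K(v)\text{ is finite})$.

*Proof.* Given $C_t=C$, the variable $h(v)-t$ is distributed as $h$ at the shrunken vertex of $G/C$. This follows from (M), (I) and memorylessness. Applying Lemma 11 in $G/C$ gives

$$\mathbf P(t<h(v)\le t+s)\le s\sum_{C\ni v}\mathbf P(C_t=C)\,\kappa(C).$$

Integrate over $t\ge0$. Since $\int_0^\infty\mathbf P(C_t=C)\,dt=q(C)/n(C)$, equation (9) gives

$$\mathbf E\bigl[\min(h(v),s);\ h(v)<\infty\bigr]\le s\,\mathbf P(K(v)\text{ is finite}).$$

Divide by $s$ and let $s\downarrow0$, using $h(v)>0$. ∎

*Proof of Theorem 2.* By Proposition 10, $h(v)<\infty$ almost surely. Apply Proposition 12. ∎

## 5 Proof of the main theorem

Let $G$ and the weights be as in Theorem 1. If all classes are almost surely finite, Theorem 3 applies. Otherwise, Proposition 12 gives $\mathbf P(h(o)=\infty)>0$.

If $h(o)=\infty$, then $K(o)=V$. Indeed, an arc leaving $K(o)$ would leave all but finitely many blocks containing $o$, contradicting (1). By ergodicity, we may assume throughout this section that **almost surely $V$ is a single class**.

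By Theorem 2, $G$ is recurrent. An infinite recurrent transitive graph is roughly isometric to $\mathbf Z$ or $\mathbf Z^2$ [17, Section 5], and the first case is two-ended. A rough isometry between graphs of bounded degree changes resistances by at most multiplicative and additive constants [12, Section 2.6]. Hence $R(x,u)=O(\log(1+\operatorname{dist}(x,u)))$, and Proposition 10 gives

$$\mathbf E\,h(x,u)=O\Bigl(\sqrt{\log(1+\operatorname{dist}(x,u))}\Bigr).\tag{10}$$

### 5.1 Convergence

A *state* is a set $\tau$ of exits that contains exactly one arc $\tau(U)$ of $\delta^+U$ for every block $U$. We write $\tau(v)$ for $\tau(\{v\})$. By Proposition 5, every subsequential limit of $B(\Lambda)$ is a state. By compactness, the wired limit exists if there is only one state.

Let $C$ be a child of $U$ that does not contain the tail of $\tau(U)$. Then $\tau(C)$ is an exit leaving $C$ but not $U$, so $\tau(C)=e(C)$. Hence the arcs of $\tau$ with tail in $U$ form $B(U,\tau(U))$.

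**Lemma 13.** *Almost surely there are at most two states.*

*Proof.* Let $m(U)$ be the number of distinct arcs $\tau(U)$ over all states. Suppose that their tails lie in $s$ children of $U$, which account for $m_1,\dots,m_s$ of these arcs. If $s=1$, that child has $m$-value $m(U)$. If $s\ge2$, these children have $m$-values $m_i+1$. All other children have $m$-value 1. In both cases,

$$(m(U)-2)^+\ge\sum_{C\text{ child of }U}(m(C)-2)^+ .$$

Call a block $W$ *special* if it is minimal with $m(W)\ge3$. Special blocks are disjoint. By the inequality, a block $U$ contains at most $m(U)\le n(U)$ of them.

Let $P_i$ be the part of $\mathcal P_i$ containing $o$. Mass transport gives

$$\mathbf P\bigl(o\text{ is the tail of }e(W)\text{ for a special }W\subseteq P_i\bigr)\le\mathbf E\,\bigl|\delta^+\{o\}\cap\delta^+P_i\bigr|.$$

Since $P_i\uparrow V$, the right side tends to 0. So there are no special blocks. Three distinct states would give $m(U)\ge3$ for a large block $U$. ∎

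For $u\ne v$, let $\alpha_v(u)$ be the arc at $v$ in $B(U)$, where $U$ is the largest block containing $v$ but not $u$. For a finite set $X\not\ni v$, call $(v,X)$ *$\varepsilon$-tied* if there are $u,u'\in X$ with $\alpha_v(u)\ne\alpha_v(u')$ and

$$\max\{h(v,u),h(v,u')\}\le\min_{x\in X}h(v,x)+\varepsilon .$$

Let $D$ be the degree of $G$.

**Lemma 14.** *A fixed pair $(v,X)$ is $\varepsilon$-tied with probability at most $D^2\varepsilon$.*

*Proof.* Fix $u\in X$, and let $\Lambda_r$ be the ball of radius $r$ about $v$ with $u$ removed. For $a\in\delta^+\{v\}$, define

$$\xi(a,u)=\liminf_{r\to\infty}\Bigl(\min\{w(B\setminus\{a\}) : B\ni a\text{ a cobranching on }\Lambda_r\}-f(\Lambda_r\setminus\{v\})\Bigr),$$

where an empty minimum is $+\infty$. This does not depend on the weights with tail $v$. By Proposition 5, $w(a)+\xi(a,u)\ge h(v,u)$, with equality for $a=\alpha_v(u)$.

Put $\xi(a)=\min_{u\in X}\xi(a,u)$. A tie gives distinct arcs $a,a'$ for which $w(a)+\xi(a)$ and $w(a')+\xi(a')$ are finite and differ by at most $\varepsilon$. The exponential density is at most 1, so each unordered pair has this property with probability at most $2\varepsilon$. ∎

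**Proposition 15.** *Almost surely there is exactly one state.*

*Proof.* Otherwise, by ergodicity, there are almost surely two states $\tau,\tau'$, named arbitrarily. Let $\Delta=\{v:\tau(v)\ne\tau'(v)\}$ and $p=\mathbf P(o\in\Delta)>0$. We show that (10) forces more ties than Lemma 14 allows.

*An order on $\Delta$.* Let $v,u\in\Delta$ be distinct. Let $W$ be the smallest block containing both, with children $C\ni v$ and $C'\ni u$. The two states differ on $\delta^+C$ and on $\delta^+C'$. So one of these children contains the tail of $\tau(W)$, and the other contains the tail of $\tau'(W)$.

Put $v<u$ if $C'$ contains the tail of $\tau(W)$. This is a lexicographic order on leaves of the tree of blocks, so it is linear. If $v<u$, then $\tau(C)=e(C)$ and $\tau'(C')=e(C')$. Consequently, for $u,v\in\Delta$,

$$\alpha_v(u)=\tau(v)\ \text{ if }u>v,\qquad\alpha_v(u)=\tau'(v)\ \text{ if }u<v.\tag{11}$$

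*Listed blocks.* Put $\eta=p/8$ and $\varepsilon=p/(4D^2)$. Let $Q$ be the vertex set of a fixed path with $N=2^k$ vertices, and write $N_U=|U\cap Q|$. Implicit constants below do not depend on $k$.

Let $W$ be the smallest block containing $Q$. Assign to each block $U\subsetneq W$ the interval

$$[\ell(U)-y(U),\ \ell(U)),\qquad\text{where }\ \ell(U)=-\sum_{U\subsetneq U'\subsetneq W}y(U').$$

The blocks containing a given vertex receive consecutive intervals. Call $U$ *listed* if its interval meets $\varepsilon\mathbf Z$. For $x,u\in Q$, at most $1+h(x,u)/\varepsilon$ listed blocks contain $x$ but not $u$.

Call a block *large* if $N_U>(1-\eta)N$, and *small* otherwise. Counting pairs $(x,u)$ and using (10), we obtain

$$\mathbf E\sum_{U\text{ small and listed}}N_U\le\frac1{\eta N}\sum_{x\ne u\in Q}\Bigl(1+\frac{\mathbf E\,h(x,u)}\varepsilon\Bigr)=O(N\sqrt k).\tag{12}$$

*Random root sets.* For $1\le j\le k$, let $X_j$ contain each vertex of $Q$ with probability $2^{-j}$, independently of everything else. Call $v\in\Delta\cap Q$ *central* if at least $2\eta N$ vertices of $\Delta\cap Q$ lie on each side of it. The expected number of central vertices is at least $pN/2-2$.

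Suppose that $v$ is central and that $(v,X)$ is not $\varepsilon$-tied, where $X=X_j\setminus\{v\}$. Then one of the following holds.

- (a) On one side of $v$, the smallest large block contains no vertex of $X\cap\Delta$.
- (b) Some small listed block $U\ni v$ meets $X$ but, on one side of $v$, contains no vertex of $X\cap\Delta$.

Indeed, suppose (a) fails. On each side of $v$, choose a vertex of $X\cap\Delta$ minimizing $h(v,\cdot)$. By (11), one of the two values exceeds $\min_{x\in X}h(v,x)$ by more than $\varepsilon$. So the blocks containing $v$ that meet $X$ but miss $X\cap\Delta$ on that side have total price greater than $\varepsilon$. Their intervals are consecutive, so one of them is listed. It is small, because the large blocks are nested and (a) fails.

Now fix the weights. The smallest large block has at least $\eta N$ vertices of $\Delta\cap Q$ on each side of a central vertex. So (a) has probability at most $2\exp(-\eta N2^{-j})$. The sum over $j\le k$ and $v$ is $O(N)$.

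For (b), fix $U$, $v$ and a side, and let $l$ be the number of vertices of $\Delta\cap Q\cap U$ on that side. The sum of the probabilities over $j$ is at most

$$\sum_{j\ge1}\min(1,N_U2^{-j})\exp(-l2^{-j})\le4+\log_2\frac{N_U}{l+1}.$$

For a fixed side, distinct $v\in\Delta\cap Q\cap U$ have distinct values of $l$ in $\{0,\dots,N_U-1\}$. So the sum over $v$ and both sides is $O(N_U)$.

By (12), the expected number of untied pairs $(v,j)$ with $v$ central is $O(N\sqrt k)$. By Lemma 14, the expected number of tied pairs is at most $kND^2\varepsilon=kNp/4$. Hence

$$k(pN/2-2)\le kNp/4+O(N\sqrt k),$$

which is false for large $k$. ∎

### 5.2 Finiteness of the past

Let $F$ be the unique state, which is the wired limit. The next proposition completes the proof of Theorem 1.

**Proposition 16.** *Almost surely the past of $o$ in $F$ is finite.*

*Proof.* Let $\{o\}=U_0\subset U_1\subset\cdots$ be the blocks containing $o$. The *level* of a vertex is the least $k$ such that $U_k$ contains it. For $k\ge1$, the cycle of children of $U_k$ leaves $U_{k-1}$ from a vertex $a_k\in U_{k-1}$ and enters it at a vertex $b_k\in U_{k-1}$. Reversing this cycle exchanges $a_k$ and $b_k$ and does not affect the other pairs.

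The *$a$-descent* from $k$ is the set of positive integers obtained by starting at $k$ and repeatedly passing from $l$ to the level of $a_l$. Define *$b$-descents* in the same way.

By the recursive definition of $B(U,a)$, the $a$-descent from $k$ is $\{l\ge1:e(U_{l-1})\in B(U_{k-1})\}$. By Proposition 15, these sets converge pointwise to $I=\{l\ge1:e(U_{l-1})\in F\}$. The set $I$ is infinite, because $F(U_k)$ is the exit of a block containing $U_k$.

By (R), the joint law of all blocks and exits is invariant under reversing the cycles of any fixed collection of the $U_k$. This holds for the hierarchy on each $U_m$, and these hierarchies determine everything. Reversing all these cycles shows that the $b$-descents also converge almost surely to an infinite set $I'$.

By the same invariance, we may generate the blocks and exits in two stages. First take a sample. Then reverse the cycle of each $U_k$ according to an independent fair coin $\omega_k$. Let $\mathcal G_k$ be generated by the first sample and the coins $\omega_l$ with $l>k$. The events $k\in I$ and $k\in I'$ belong to $\mathcal G_k$. So do the vertices

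$$x_k=a_{\min\{l\in I:\ l>k\}},\qquad z_k=b_{\min\{l\in I':\ l>k\}} .$$

Here $x_k$ is the tail of $F(U_k)$.

*The set $I\cap I'$ is almost surely infinite.* Change the coin $\omega_k$ for every $k\in I'$. The decision at $k$ is $\mathcal G_k$-measurable. Revealing the coins downward from any index shows that the new coins are again independent, fair, and independent of the first sample. So the new $a$-descents converge almost surely.

For $k\in I'$, the new $a$-descent from $k$ is $I'\cap[1,k]$. Suppose that $I\cap I'\cap[r,\infty)=\emptyset$. Then, for $k\in I$, the new $a$-descent from $k$ agrees with $I$ on $[r,k]$. As $I$ and $I'$ are infinite, the new descents do not converge. This proves the claim.

*An infinite past constrains infinitely many coins.* If the past of $o$ is infinite, $F$ contains a backward-infinite path $\gamma$ ending at $o$. The only arc of $F$ leaving $U_k$ lies on the forward path from $o$, and $F$ has no directed cycle. So $\gamma$ enters each $U_k$ exactly once.

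If $\gamma$ enters $U_k$ outside $U_{k-1}$, it follows the cycle of children and enters $U_{k-1}$ at $b_k$. There are infinitely many such $k$, and the $b$-descent from any one of them lists exactly those not exceeding it. So they form $I'$, and $\gamma$ enters $U_k$ at $z_k$.

Let $k\in I\cap I'$. Then $z_k$ and $x_k$ lie in children $C$ and $C'$ of $U_k$, both different from $U_{k-1}$. The path of $F$ from $z_k$ follows the cycle from $C$ to $C'$ and then leaves $U_k$. It must visit $U_{k-1}$ on the way. This is impossible if $C=C'$. Otherwise it holds for exactly one of the two orientations of the cycle.

Thus an infinite past requires, at every $k\in I\cap I'$, an outcome of $\omega_k$ whose conditional probability given $\mathcal G_k$ is at most $1/2$. Reveal $\omega_m,\dots,\omega_1$ in this order. The probability that $|I\cap I'\cap[1,m]|\ge r$ and all requirements in $[1,m]$ are met is at most $2^{-r}$. Let $m\to\infty$ and then $r\to\infty$. ∎

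## 6 Concluding remarks

The root-set function enters the proofs through its marginal values $f(\Lambda)-f(\Lambda\setminus\{v\})$. For exponential weights, their second moments are at most four times the corresponding effective resistances. When these values stay bounded, every vertex is contracted finitely often. In the remaining case of Theorem 1, they grow too slowly to support two limiting solutions.

Two questions are not settled here. First, for exponential weights on $\mathbf Z^2$, we do not determine whether all classes are finite or $V$ is a single class. The proof covers both possibilities. Second, for other weight distributions on $\mathbf Z^d$, Theorem 3 and Lemma 7 leave one case open, that of a unique infinite class. The reversal symmetry (R) is not available there.

It would also be interesting to study random shortest bibranchings on infinite graphs. In the formulation of [16], the root sets are then chosen by a valuated matroid intersection problem, so they depend on the weights.
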